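\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Credible Forecast Sharing among Decentralized Energy Storages:\\ A Correlation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competing energy storages can gain by pooling their price forecasts, but each has a reason to mislead the others. We ask how much information can be shared when forecasts cannot be verified and trades cannot be enforced, allowing every mediated communication scheme.

We first study a two-period Gaussian Cournot market with identical storages and no payments. The answer is governed by one index, $\chi=km$. Here $k$ measures how well a forecast predicts the rivals' forecasts, and $m$ measures cycling cost relative to price impact. We assume that the number of storages is $O(m)$, that the forecast correlation is bounded away from one, and that the standardized predictable price spread is bounded. Then exact equilibria approach full pooling if and only if $\chi\to\infty$, and in that case they also approach the best profit attainable with verified forecasts. In the large-fleet limit, the fraction of information that can be shared has exact order $\min\{1,\chi^2\}$.

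We then study independent local forecasts on a linear network, with quadratic costs proportional over time to price impact and no market feedback before the horizon ends. For every horizon and all square-integrable shocks, no scheme changes any trade, even with payments.
\end{abstract}

\section{Introduction}

A merchant storage earns the spread between the prices at which it charges and discharges, and it must commit to one side of this trade before the spread is known. Each operator holds its own forecast. It is therefore natural for an aggregator to collect the forecasts and send back a better one.

He, Yang and Zhang (2017) evaluate this policy in a Cournot model of storage. They find that pooling can help a small fleet with poor forecasts, and that it hurts a large fleet. Their analysis, like the classical theory of information sharing, takes submitted forecasts to be true. But a forecast is an opinion, and it cannot be audited. A storage that plans to sell wants its rivals to expect a low price. This raises two questions:
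\begin{itemize}
\item Can any scheme induce competing storages to share unverifiable forecasts?
\item If so, how much can be shared, and how should the aggregator do it?
\end{itemize}

We answer these questions in the two-period model of that paper. We consider \emph{regular} markets, in which the number of storages is at most a constant multiple of the cost parameter $m$, forecasts are not almost identical, and the standardized predictable spread is bounded. With $n$ storages, prior precision $\alpha$, forecast precision $\rho$, cycling cost $\varepsilon$ and price impact $\gamma$, the relevant index is
\begin{equation}\label{chi}
\chi=\Big(1+\frac{2\varepsilon}{\gamma}\Big)\,\rho\,\sqrt{\frac{n-1}{\alpha(\alpha+n\rho)}} .
\end{equation}
Without payments, we prove three results. (1) No scheme shares more than a fraction $C\chi^2/(1+C\chi^2)$ of the information. (2) In the large-fleet limit, a one-bit message about market \emph{volatility} shares a fraction of order $\chi^2$ when $\chi$ is small. (3) As $\chi\to\infty$, a targeted release of the pooled forecast approaches full pooling, or the best profit under verification if that is the goal. The impossibility result covers all schemes, and the constructions give exact equilibria.

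The threshold has a simple meaning: a forecast can be shared only to the extent that other forecasts can check it. We also examine the extreme case of independent local forecasts, on a multi-period network with proportional costs and no market feedback. There nothing can be shared, even for money.

Section~\ref{s-lit} discusses related work, and Section~\ref{s-model} gives the model. Section~\ref{s-analysis} derives the benchmarks and the upper bound. Section~\ref{s-policy} presents the two schemes and the main theorem. Section~\ref{s-extend} treats local forecasts, and Section~\ref{s-con} concludes. Proofs are in the Appendix.

\section{Literature Review}\label{s-lit}

Our work belongs to the literature on information sharing in oligopoly. Gal-Or (1985), Kirby (1988) and Raith (1996) study the exchange of verifiable signals. Bergemann and Morris (2013) and Miyashita and Ui (2023) optimize over information structures for a designer who need not elicit anything. Our benchmarks follow from their second-moment approach and the projection argument of Radner (1962), and we do not regard them as new.

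For unverifiable information, Ziv (1993) and Goltsman and Pavlov (2014) study private costs. The latter show that a mediator can succeed where direct talk fails. Bonatti, Dahleh and Horel (2023) characterize Gaussian mechanisms with independent private values. They show that deviating in both report and action restricts the covariance between a report and the rivals' actions, and our upper bounds use deviations of this kind. Dai and Merotto (2026) give conditions for informative mediated communication, and show that better recommendations can compensate a firm for a truthful report. The one-shot case of our Proposition~\ref{p-local} may overlap with their conditions, and we claim no priority for that case. Our main theorem concerns correlated forecasts of a common value, and it measures how much can be shared.

Checking a report against correlated reports goes back to Cr\'emer and McLean (1988). McLean and Postlewaite (2002) show that small payments suffice when an agent's influence is small relative to the variability of its beliefs, and $\chi$ is a ratio in that spirit. Dorner et al.\ (2023) and Chen, Zhu and Kandasamy (2023) replace payments by degraded feedback in collaborative mean estimation. Our second scheme borrows their idea of paying in information. In our market the value of that payment is itself an equilibrium object, and deviations are unrestricted. To our knowledge, the necessary and sufficient threshold and the $\chi^2$ law are new.

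\section{Model}\label{s-model}

\textbf{Market structure.} We use the two-period model of He, Yang and Zhang (2017). There are $n\ge2$ storages. Storage $i$ sells $d_i\in\mathbb R$ in period 1 and buys it back in period 2. The price in period $t$ is $\beta^{[t]}+\eta^{[t]}$ minus $\gamma^{[t]}>0$ times aggregate sales, and a trade $d$ costs $\varepsilon^{[t]}d^2$, with $\varepsilon^{[t]}\ge0$. The shock $\eta^{[1]}$ is $N(0,\alpha^{-1})$, and $\eta^{[2]}$ equals $\delta\eta^{[1]}$ plus independent centered noise, with $|\delta|<1$. Put
\[
\gamma=\gamma^{[1]}+\gamma^{[2]},\qquad \varepsilon=\varepsilon^{[1]}+\varepsilon^{[2]},\qquad m=1+2\varepsilon/\gamma .
\]

\textbf{Information structure.} Each storage observes $\eta^{[1]}$ with independent Gaussian noise of precision $\rho$. Let $x_i$ be its forecast, scaled to unit variance. Two forecasts have correlation $r=\rho/(\alpha+\rho)$. Define
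\[
N=1+(n-1)r,\qquad c=(nN)^{-1/2},\qquad Z=c\sum_i x_i\sim N(0,1).
\]
The spread before storage trades may be replaced by its expectation $\theta$ given all forecasts. We measure prices in units of the standard deviation of $\theta$, and quantities in that unit divided by $\gamma$. Then $\theta=s+Z$, where $s$ is the standardized predictable spread. With $D=\sum_id_i$, payoffs are
\begin{equation}\label{payoff}
u_i=d_iP-\tfrac{m-1}{2}d_i^2,\qquad P=\theta-D .
\end{equation}
Let $Z_{-i}=Z-cx_i$. Gaussian conditioning gives
\begin{equation}\label{resid}
Z_{-i}=\omega(kx_i+z_i),\qquad \omega=\sqrt{1-N/n},\qquad k=c(N-1)/\omega,
\end{equation}
where $z_i\sim N(0,1)$ is independent of $x_i$. The index in (\ref{chi}) is $\chi=km$.

\textbf{Sharing schemes and sequence of events.} (1) The aggregator, who has no information of its own, commits to a \emph{scheme}. This is a randomized map from profiles of reports to profiles of private messages, with arbitrary report and message spaces. (2) Each storage observes its forecast and sends any report it likes. (3) Each storage observes its message and trades any quantity it likes.

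We consider Bayesian-Nash equilibria with square-integrable trades. Longer conversations are covered by the revelation principle (Myerson, 1982). Schemes have no payments unless we say otherwise.

\textbf{Regular markets.} Fix $K>1$. A market is \emph{regular} if
\[
n\le Km,\qquad r\le1-1/K,\qquad |s|\le K .
\]
The letter $C$ denotes positive constants that depend only on $K$, and may change from line to line.

\begin{table}[h]
\centering
\caption{Main notation.}
\begin{tabular}{ll}
\hline
$m$, $\mu=n/m$ & Relative cycling cost; relative size of the fleet.\\
$r$, $k$ & Forecast correlation; predictive power of a forecast for the rivals' pool.\\
$\bar p=sm/(n+m)$ & Mean equilibrium spread.\\
$d^0$, $d^1$ & Trades under silence and under full pooling.\\
$\lambda$, $\Lambda$ & Fraction of information shared; its supremum over equilibria.\\
\hline
\end{tabular}
\end{table}

\section{Model Analysis}\label{s-analysis}

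\subsection{Verified Forecasts}

Suppose that each storage has some information $\mathcal I_i$ that includes its own forecast. An equilibrium of the trading stage is called a \emph{trading equilibrium}. Under silence and under full pooling, the trades are
\[
d_i^0=\frac{\bar p}{m}+\frac{cN}{N+m}\,x_i,\qquad d_i^1=\frac{\theta}{n+m}.
\]
Put $a_0=N/(N+m)$, $a_1=n/(n+m)$, $G=a_1-a_0$, and $\|d\|_*^2=\E[D^2+m\sum_id_i^2]$.

\begin{pro}\label{p-bench}
The trading equilibrium $d$ exists and is unique. Let $a=\E[ZD]$ and $\lambda=(a-a_0)/G$. Then
\begin{equation}\label{pyth}
\|d-d^0\|_*^2=\lambda G,\qquad \|d-d^1\|_*^2=(1-\lambda)G .
\end{equation}
Aggregate profit exceeds its level under silence by
\begin{equation}\label{profit}
F(a)-\tfrac{m+1}{2m}(\Var D-a^2)\le F(a),\qquad F(a):=\tfrac{m+1}{2m}(a-a_0)(1-a-a_0).
\end{equation}
\end{pro}

We call $\lambda\in[0,1]$ the \emph{fraction of information shared}. It equals $0$ only for the silent trades and $1$ only for the pooling trades. Let $\Lambda$ be the supremum of $\lambda$ over all schemes and all their equilibria.

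An aggregator who could verify forecasts could raise profit by at most $\max_{[a_0,a_1]}F$, which is zero if $N\ge m$. Since $N\ge nr$, profitable sharing requires $n<m/r$. For a fixed forecast quality, the condition $n\le Km$ with $K\ge1/r$ therefore excludes no market in which sharing is profitable.

\subsection{Unverifiable Forecasts}

\begin{pro}\label{p-upper}
In every regular market,
\[
\Lambda\le\frac{C\chi^2}{1+C\chi^2}.
\]
If the scheme also makes report-dependent payments, each with standard deviation at most $S$ in equilibrium, then $\lambda\le C(\chi^2+\chi mS)$.
\end{pro}

Sharing requires that rivals trade in the direction of a storage's report. The storage would like them to trade against its true forecast. It can be deterred only through the fact that its forecast shifts its beliefs about the other reports, and $k$ is the size of this shift.

A storage's expected trading profit is $O(1/m)$ in our units. So when $\chi$ is small, sharing a fixed fraction by means of money requires stakes of order at least $1/\chi$ times that profit.

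\section{Operational Policy Analysis}\label{s-policy}

\subsection{Volatility Messages}

In the first scheme, each storage reports ``high'' or ``low'' and receives one bit, ``volatile'' or ``calm''. The bit mainly indicates whether an index of the rivals' reports is large in absolute value. It also has a small tilt of size $\tau$. For a storage that reported ``high'', the message ``volatile'' is slightly more likely when the index is positive. The tilt is reversed after a report of ``low''.

\begin{pro}\label{p-weak}
Along any sequence of regular markets with $n\to\infty$ and $\chi\to\bar\chi\in(0,\infty)$, schemes with one-bit reports and one-bit messages have equilibria with
\[
\liminf\lambda\ge\min\{1,\bar\chi^2\}/C .
\]
\end{pro}

A storage with a high forecast expects a volatile market to be a high-price market. It therefore prefers the tilt that agrees with its forecast, and this preference has order $k\tau$. The temptation to mislead rivals has order only $\tau^2/m$. Thus $\tau$ can be of order $\chi$, and the information shared is of order $\tau^2$.

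\subsection{Targeted Release as a Reward}

In the second scheme, each storage reports a rounded forecast. It receives a slightly noisy index of its rivals' reports with probability close to a base rate $q$, and receives nothing otherwise. The probability is tilted slightly in favor of reports that agree with the index. The base rate sets the amount of sharing, and the tilt provides the incentives.

\begin{pro}\label{p-strong}
For every $e>0$ there is $\chi_0=\chi_0(K,e)$ with the following property. In every regular market with $\chi\ge\chi_0$, and for every $a^*\in[a_0,a_1]$, some scheme with finitely many reports and messages has an equilibrium in which $|a-a^*|\le eG$ and the profit gain is at least $F(a^*)-eG$.
\end{pro}

In both schemes, storages with very extreme forecasts may lie. The constructions let them choose their best reports, which is how we obtain exact equilibria. Uninformative equilibria also exist, as in any model of cheap talk.

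\subsection{The Threshold}

Propositions~\ref{p-upper}--\ref{p-strong}, applied along subsequences, give our main result.

\begin{thm}\label{main}
Consider any sequence of regular markets with a common $K$, and schemes without payments.
\begin{enumerate}
\item[(i)] $\Lambda\to1$ if and only if $\chi\to\infty$. In that case, the best equilibrium profit is within $o(G)$ of the best profit with verified forecasts.
\item[(ii)] If $n\to\infty$ and $\chi\to\bar\chi\in[0,\infty]$, then
\[
C^{-1}\min\{1,\bar\chi^2\}\le\liminf\Lambda\le\limsup\Lambda\le C\min\{1,\bar\chi^2\}.
\]
In particular, when $n\to\infty$, we have $\Lambda\to0$ if and only if $\chi\to0$.
\end{enumerate}
\end{thm}

For example, divide a fixed total capacity among $n$ owners, so that $m$ is of order $n$. Among regular markets, the transition then occurs at $r\asymp n^{-3/2}$. Far below this level, no scheme shares more than a vanishing fraction of the information. Far above it, verification is asymptotically unnecessary.

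\section{Model Generalizations}\label{s-extend}

A storage located at a wind or solar site may know about its own site only. The forecasts then concern separate, independent components of the price. This is the case $k=0$, which we can treat in much greater generality.

There are $L$ periods, and $\sum_td_i^{[t]}=0$ must hold on every sample path. Storage $i$ faces the nodal price
\[
P_i^{[t]}=\beta_i^{[t]}+g_t\sum_j\Gamma_{ij}\big(w_j^{[t]}-d_j^{[t]}\big)
\]
and the cost $g_t\varepsilon_i(d_i^{[t]})^2$. The coefficients are deterministic, $g_t>0$, $\varepsilon_i\ge0$, and $\Gamma$ is symmetric positive semidefinite with positive diagonal.

The local net-demand shock $w_j$ is any centered square-integrable process, and storage $j$ receives private signals over time. The \emph{data} of $j$, meaning $w_j$ together with these signals, are independent across $j$. Storages may talk to the aggregator for finitely many rounds before each period. Prices and rivals' trades are not observed before the horizon ends, and the aggregator observes no trades.

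\begin{pro}\label{p-local}
In each of the following cases, every equilibrium has the same trades, almost surely, as the equilibrium without communication.
\begin{enumerate}
\item[(i)] Messages and integrable payments depend in any way on the reports and on the aggregator's randomization.
\item[(ii)] There are no payments, $g_t=1$, and each $w_j$ is a Gaussian AR(1) process whose current value storage $j$ observes with independent nondegenerate Gaussian noise. All local shocks are published after each period, and later messages may depend on them.
\end{enumerate}
\end{pro}

Part (i) shows that money does not help when realized shocks cannot be used. Part (ii) shows that, over a finite horizon, realized shocks do not help when money cannot be used.

\section{Conclusion}\label{s-con}

In regular two-period storage markets, the index $\chi$ decides whether unverifiable forecasts can be pooled. When it is large, selective access to the pooled forecast is enough to support almost full sharing. When it is small, every scheme without payments shares at most a fraction of order $\chi^2$, and volatility messages attain this order in the large-fleet limit.

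Several questions remain open. We have not proved the matching $\chi^2$ lower bound for a fixed number of storages, or found the exact rate at which $\Lambda$ tends to one. We have not treated markets outside the regular class, hard energy and power limits, or the decision to join a scheme. The multi-period problem with correlated forecasts is also open.

\appendix
\section{Appendix. Proofs.}

Write $\E_i=\E[\,\cdot\mid\mathcal I_i]$ and $D_{-i}=D-d_i$. We have
\[
\omega^2=\frac{(n-1)(1-r)}{n},\qquad k^2=\frac{(n-1)r^2}{N(1-r)},\qquad G=\frac{m(n-N)}{(n+m)(N+m)}.
\]
So in a regular market,
\[
\mu\le K,\qquad \omega^2\ge1/(2K),\qquad k^2\le K,\qquad \mu/C\le G\le\mu .
\]
Also $Z=cNx_i+\omega z_i$. Raising $x_i$ by $\Delta$ multiplies the conditional density of $x_{-i}$ by
\begin{equation}\label{LR}
\exp(k\Delta z_i-k^2\Delta^2/2).
\end{equation}

\medskip\noindent\textbf{Proof of Proposition \ref{p-bench}.}
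The first-order conditions are necessary and sufficient, and they read
\begin{equation}\label{foc}
md_i=\E_iP .
\end{equation}
For any profile $f$, we have $\langle d^1-d,f\rangle_*=\sum_i\E[f_i(P-md_i)]$. So (\ref{foc}) says that $d$ is the orthogonal projection of $d^1$ onto $\prod_iL^2(\mathcal I_i)$. This gives existence and uniqueness.

Taking means in (\ref{foc}) gives $\E d_i=\bar p/m$. Since $d^0$ is the projection onto a smaller subspace,
\[
\|d-d^0\|_*^2=\|d\|_*^2-\|d^0\|_*^2=\E[\theta(D-D^0)]=a-a_0 .
\]
In the same way, $\|d^1-d\|_*^2=a_1-a$. By (\ref{foc}), aggregate profit equals
\[
\tfrac{m+1}2\sum_i\E d_i^2=\tfrac{m+1}{2m}\E[PD]=\tfrac{m+1}{2m}(\mu\bar p^2+a-\Var D).
\]
Finally, $\Var D\ge a^2$, with equality under silence. $\square$

\begin{lem}\label{l-mom}
There is $p\in(2,3]$, depending only on $K$, such that every trading equilibrium of a regular market satisfies
\[
\|P-P^*\|_p\le2\,\Big\|\theta-P^*-\frac1m\sum_i\E_iP^*\Big\|_p\qquad\text{for all }P^*\in L^p .
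\]
In particular, $\|md_i\|_p\le\|P\|_p\le C$.
\end{lem}

\noindent\textbf{Proof.}
The operator $2\E_i-I$ has norm $1$ on $L^2$ and at most $3$ on $L^\infty$. By Riesz--Thorin interpolation, its norm on $L^p$ is at most $3^{1-2/p}$. Choose $p$ so that this is at most $1+1/K$. Then
\[
\mathcal A:=I+\frac1m\sum_i\E_i=\Big(1+\frac\mu2\Big)I+\frac{\mu}{2n}\sum_i(2\E_i-I)
\]
has an inverse on $L^p$ of norm at most $(1-\mu/(2K))^{-1}\le2$, by a Neumann series. By (\ref{foc}), $\mathcal AP=\theta$. Since $\mathcal A$ is injective on $L^2$, we get $P-P^*=\mathcal A^{-1}(\theta-\mathcal AP^*)$. For the last claim, take $P^*=0$. $\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p-upper}.}
\emph{Step 1: a necessary condition.} Fix an equilibrium, with payments $T_i$, and a number $\ell\in[0,1/m]$. A storage with forecast $x+\Delta$ can behave as type $x$ does and then add $\ell\Delta$ to its trade. By (\ref{payoff}) and (\ref{LR}), this earns
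\[
\E\big[e^{k\Delta z_i-k^2\Delta^2/2}\,(u_i+T_i+\Delta A_i+\Delta^2B)\ \big|\ x_i=x\big],
\]
where $A_i=cd_i+\ell(P-md_i)$ and $B=c\ell-\frac{m+1}2\ell^2$. For almost every $x$, this is at most the equilibrium payoff of type $x+\Delta$. Multiply by $e^{-\Delta x/2}$ and integrate against the standard normal density. After a change of variable,
\[
\E\big[e^{\Delta x_i/2}(u_i+T_i)\big]\ge\E\big[e^{\Delta(kz_i-x_i/2)-k^2\Delta^2/2}(u_i+T_i+\Delta A_i+\Delta^2B)\big].
\]
Add the same inequality for $-\Delta$, divide by $\Delta^2$, and let $\Delta\to0$. Dominated convergence applies because $u_i\in L^{p/2}$ by Lemma~\ref{l-mom}. Put $\psi_i=x_iz_i-k(z_i^2-1)$. We obtain
\[
0\le\E[x_iA_i]-2B+k\,\E[\psi_i(u_i+T_i)-2z_iA_i].
\]
By (\ref{foc}), $\sum_i\E[x_iA_i]=\E[ZP]/m=(1-a)/m$. Also $\E\psi_i=0$, so $|\E[\psi_iT_i]|\le CS$. Summing over $i$ gives
\begin{equation}\label{IC}
-CknS\le\mathcal J_\ell(d):=\frac{1-a}{m}-2nB+k\,\mathcal R_\ell(d),\qquad \mathcal R_\ell(d):=\sum_i\E[\psi_iu_i-2z_iA_i].
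\end{equation}

\emph{Step 2: a Lipschitz bound.} Let $d'$ be $d^0$ or $d^1$, and write $\|d-d'\|_*^2=b^2G$. Then
\[
\|P-P'\|_2\le Cb,\qquad \frac1n\sum_i\|md_i-md_i'\|_2^2\le b^2 .
\]
Now $mu_i$ is a quadratic form in $(md_i,P)$ and $mA_i$ is a linear form, both with bounded coefficients. These variables are bounded in $L^p$ with $p>2$, and each moment of $\psi_i$ is bounded. H\"older's inequality therefore gives
\begin{equation}\label{lip}
|\mathcal R_\ell(d)-\mathcal R_\ell(d')|\le C\mu b .
\end{equation}

\emph{Step 3: comparison with silence.} Take $\ell=cN/(N+m)$. Under silence, the deviation in Step 1 reproduces the equilibrium trade, so $\mathcal J_\ell(d^0)=0$. By (\ref{pyth}), (\ref{IC}) and (\ref{lip}),
\[
\lambda G/m\le Ck\mu\sqrt\lambda+CknS .
\]
Since $G\ge\mu/C$, we get $\lambda\le C\chi\sqrt\lambda+C\chi mS$. Hence $\lambda\le C(\chi^2+\chi mS)$.

\emph{Step 4: comparison with pooling.} Take $S=0$ and $\ell=c/(m+1)$. At $d^1$,
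\[
u_i=\frac{(m+1)\theta^2}{2(n+m)^2},\qquad A_i=\frac{c\theta}{n+m},\qquad \E[\psi_i\theta^2]=2c\omega,\qquad \E[z_i\theta]=\omega .
\]
Using $k\omega=c(N-1)$ and $nc^2=1/N$, we find
\[
\mathcal J_\ell(d^1)=-\frac{n-1}{N}\Big[\frac1{(n+m)(m+1)}+\frac{N-1}{(n+m)^2}\Big]\le-\frac{n-1}{(n+m)^2}\le-\frac{\mu}{Cm}.
\]
So $\mu/(Cm)\le(1-\lambda)G/m+Ck\mu\sqrt{1-\lambda}$, which gives $1\le C(1+\chi)\sqrt{1-\lambda}$. Together with Step 3, this yields $\lambda/(1-\lambda)\le C\chi^2$, both for $\chi\le1$ and for $\chi\ge1$. $\square$

\medskip\noindent\textbf{Index schemes.}
Both constructions have the following form. Fix cutoffs $-R=t_0<\dots<t_H=R$ and $\sigma>0$. A \emph{candidate} is a pair $(\nu,v)$. Here $\nu$ is a measurable map from $\{|x|>R\}$ to distributions on $\{1,\dots,H\}$, and $v\in[-1,1]^{H-1}$.

Storage $i$ reports $h_i=h$ if $x_i\in(t_{h-1},t_h)$, and draws its report from $\nu(x_i)$ if $|x_i|>R$. The aggregator draws an independent $\xi\sim N(0,1)$ and forms
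\[
\zeta=\sum_j\iota_{h_j}+\sigma\xi,\qquad \zeta_i=\zeta-\iota_{h_i}.
\]
The scores $\iota_h$ are constants that depend continuously on the candidate's ex ante report probabilities.

The messages $M_i$ lie in a finite set and are drawn independently given the reports and $\zeta$. The law of $M_i$ depends only on $h_i$, on the cell containing $\zeta_i$ in a fixed finite partition of $\mathbb R$ into intervals, and continuously on $v$. Every message has positive probability after every report. Storages then play the trading equilibrium for $\mathcal I_i=\sigma(x_i,h_i,M_i)$, which is symmetric by uniqueness.

Let $\PP_{x,h}$ be the law when storage $i$ has forecast $x$ and reports $h$. Put $W=\theta-D_{-i}$, $z=z_i$ and $\hat W=\E_{x,h}[W\mid M_i]$. Since $u_i=d_iW-\frac{m+1}{2}d_i^2$, the best trade after this report is $\hat W/(m+1)$. It earns $V_h(x)/(2(m+1))$, where
\[
V_h(x)=\E_{x,h}\hat W^2=\sum_M\frac{\E_{x,h}[W;M_i=M]^2}{\PP_{x,h}(M_i=M)} .
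\]
Thus $V_h$ accounts for joint deviations in report and trade. We use three facts.

\begin{enumerate}
\item[(F1)] If $X$ depends on $x_i$ only through $h_i$, then $\|X\|_{L^2(\PP_{x,h})}\le C_x\|X\|_p$. The constant depends only on $K$, the cutoffs and $x$, and is locally bounded in $x$. Indeed, some $x'\in(t_{h-1},t_h)$ satisfies $\E_{x',h}|X|^p\le\E|X|^p/\PP(t_{h-1}<x_i<t_h)$. Now apply (\ref{LR}) and H\"older's inequality.
\item[(F2)] Replacing the report $h$ by $h'$ shifts $\zeta$. It multiplies the joint law of $x_{-i}$, $\zeta$, and the rivals' reports and messages by $e^{\Delta\xi-\Delta^2/2}$, where $\Delta=(\iota_{h'}-\iota_h)/\sigma$.
\item[(F3)] Differentiating with the help of (\ref{LR}) gives
\[
V_h'(x)=2c\,\E_{x,h}W+kJ_h(x),\qquad J_h(x):=\E_{x,h}[z(2\hat WW-\hat W^2)].
\]
\end{enumerate}

\begin{lem}\label{l-fix}
In a regular market, suppose that for every candidate and every $h<H$:
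\begin{enumerate}
\item[(a)] $V_{h+1}'>V_h'$ on $[-R,R]$;
\item[(b)] $v_h\,(V_{h+1}(t_h)-V_h(t_h))>0$ whenever $v_h=\pm1$.
\end{enumerate}
Then some candidate is an equilibrium of its scheme.
\end{lem}

\noindent\textbf{Proof.}
Give $\nu$ the weak$^*$ topology. The candidates then form a compact, convex, metrizable set. We first show that $V_h(x)$ is continuous in the candidate.

Take a convergent sequence of candidates. By (\ref{LR}), (F1) and Lemma~\ref{l-mom}, the functions $x\mapsto\E_{x,h}[W;M_i=M]$ and $x\mapsto\PP_{x,h}(M_i=M)$ are locally bounded and locally Lipschitz, uniformly along the sequence. The latter are also locally bounded away from zero. So along a subsequence, the trading rules $\hat W/(m+1)$ converge locally uniformly in $x$, for each $h$ and $M$.

We can pass to the limit in these expectations, for three reasons. The products of the rivals' report probabilities converge weak$^*$, because the factors depend on separate coordinates and the Gaussian law has a density. The message probabilities given the reports converge. Large forecasts contribute uniformly little, by the $L^2$ bound in (F1).

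Hence the limiting rules are square integrable and satisfy the first-order conditions for the limiting candidate. By uniqueness, they are its trading equilibrium. The same argument applies to every subsequence, which proves continuity.

Now map $(\nu,v)$ to the set of pairs $(\nu',v')$ such that $\nu'(x)$ is supported on $\arg\max_hV_h(x)$ for almost every $|x|>R$, and $v_h'$ is the point of $[-1,1]$ nearest to $v_h-V_{h+1}(t_h)+V_h(t_h)$. The values are nonempty and convex. The condition on $\nu'$ can be written as
\[
\E\Big[\sum_h\nu_h'(x_i)\min\{1,\max_{h'}V_{h'}(x_i)-V_h(x_i)\};\ |x_i|>R\Big]=0,
\]
so the graph is closed. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

At the fixed point, (b) rules out $v_h=\pm1$. Therefore $V_{h+1}(t_h)=V_h(t_h)$ for every $h$. By (a), report $h$ is then optimal on $(t_{h-1},t_h)$. The remaining types report optimally by construction. $\square$

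\medskip\noindent\textbf{Proof of Proposition \ref{p-weak}.}
Here $m\to\infty$ and $k\to0$. Also $(N-1)^2/N\le nk^2=\chi^2\mu/m\to0$, so $N\to1$ and $nr\to0$.

\emph{Step 1: the scheme.} Fix $R$ such that $\PP(|x_i|>R)\le1/(2K)$ and $\E[|x_i|;|x_i|>R]\le1/4$. Use two reports $y\in\{-1,+1\}$, with the cutoff at $0$. Let $\pi_y$ be the probability of report $y$, and let $\bar y=\pi_+-\pi_-$. For every candidate, $|\bar y|\le1/(2K)$ and $\E[x_iy_i]\ge1/4$.

Take $\sigma=1$ and $\iota_y=(y-\bar y)/\sqrt{n(1-\bar y^2)}$. Let $f(\zeta)=1$ if $|\zeta|$ exceeds the median of $|N(0,2)|$, and let $f(\zeta)=-1$ otherwise. The message $M_i\in\{-1,+1\}$ has mean $\phi_{y_i}(\zeta_i)$, where
\[
\phi_y(\zeta)=\tfrac12f(\zeta)+\tau(y+v)\sgn\zeta,\qquad \tau=\min\{1,\bar\chi\}/C_0 .
\]
The constant $C_0\ge8$ will be chosen large, depending only on $K$.

\emph{Step 2: the limit of the trading equilibrium.} To verify the conditions of Lemma~\ref{l-fix} for all large $n$, it suffices to consider an arbitrary sequence of candidates. We may pass to a subsequence along which $\mu$, $s$, $v$, $\bar y$ and $\E[x_iy_i]$ converge.

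The forecasts are independent given their common factor $\eta^{[1]}$, and the conditional means of $Z$ and $\zeta$ have variance $O(nr)\to0$. By the central limit theorem, $(Z,\zeta,\xi)$ tends to a centered Gaussian vector with $\Var\zeta=2$ and $\E[Z\zeta]\ge1/4$. Since $k\to0$, the same limit holds under $\PP_{x,y}$, locally uniformly in $x$. Write $\E_\infty$ for expectation under the limit law. Then $\E_\infty\phi_y=0$, and
\[
f_1=\E_\infty[Z\sgn\zeta],\qquad f_2=\E_\infty[Z^2f(\zeta)]
\]
are bounded below by a positive absolute constant. Using the limiting parameters, define $b_\pm$ by
\begin{equation}\label{bsys}
b_y=\E_\infty[\tilde P\phi_y(\zeta)],\qquad \tilde P=Z-\mu\sum_y\pi_yb_y\phi_y(\zeta).
\end{equation}
The Gram matrix of the $\phi_y$ is positive semidefinite and $\pi_y\ge1/4$. So this linear system has a unique solution, and $b_y=O(\tau)$.

In the finite market, try $P^*=\bar p+\tilde P$. By the conditional convergence and uniform integrability, $\E_iP^*=\bar p+b_{y_i}M_i+o(1)$ in $L^p$. By the law of large numbers and $\zeta_i-\zeta=O(n^{-1/2})$,
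\[
\frac1n\sum_ib_{y_i}M_i=\sum_y\pi_yb_y\phi_y(\zeta)+o(1)\quad\text{in }L^p .
\]
Lemma~\ref{l-mom} gives $P=P^*+o(1)$. By (\ref{foc}),
\begin{equation}\label{Dlim}
D/\mu=\bar p+\sum_y\pi_yb_y\phi_y(\zeta)+o(1)\quad\text{in }L^p .
\end{equation}
The same formula holds for $D_{-i}/\mu$. By (F1), it also holds for $D_{-i}/\mu$ in $L^2(\PP_{x,y})$, uniformly for $|x|\le R$. Hence, uniformly on this interval,
\[
V_y(x)\to\bar p^2+b_y^2,\qquad J_y(x)\to2\bar p\,\E_\infty[Z\tilde P]+2b_y\E_\infty[Z\tilde P\phi_y].
\]

\emph{Step 3: incentives.} Since $f$ is even and $\sgn$ is odd, (\ref{bsys}) reads
\[
b_y=\tau(y+v)f_1-\tfrac\mu4(\pi_+b_++\pi_-b_-)+O(\tau^3).
\]
Therefore
\[
b_+-b_-=2\tau f_1+O(\tau^3),\qquad (1+\tfrac\mu4)(b_++b_-)=2\tau f_1(v-\tfrac{\mu\bar y}4)+O(\tau^3).
\]
As $|\mu\bar y|\le1/2$, the difference $b_+^2-b_-^2$ has the sign of $v$ when $v=\pm1$. This proves (b).

Next, $\tilde P=Z+O(\tau)$ gives $J_+-J_-\to2\tau f_1f_2+O(\tau^2)$. In (F2) we have $\Delta=O(n^{-1/2})$, so $mc\Delta\mu\le C$. By (\ref{Dlim}) and $\E_\infty[\xi f(\zeta)]=0$,
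\[
\limsup\ mc\,|\E_{x,+}W-\E_{x,-}W|\le C\Big|\sum_y\pi_yb_y\E_\infty[\xi\phi_y]\Big|\le C\tau^2 .
\]
By (F3), uniformly on $[-R,R]$,
\[
\liminf\ m(V_+'-V_-')\ge\bar\chi\,(2\tau f_1f_2-C\tau^2)-C\tau^2 .
\]
This is positive when $C_0$ is large, which proves (a).

\emph{Step 4: the information shared.} Take the equilibria given by Lemma~\ref{l-fix}. They satisfy $V_+(0)=V_-(0)$, so $b_+=-b_-=\tau f_1+O(\tau^3)$ in every subsequential limit. By (\ref{Dlim}),
\[
a/\mu\to\sum_y\pi_yb_y\tau(y+v)f_1=b_+\tau f_1(1+v\bar y)\ge\tau^2/C .
\]
Since $a_0/\mu\le N/n\to0$ and $G\le\mu$, we conclude that $\liminf\lambda\ge\tau^2/C$. $\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p-strong}.}
Write $a^*=n_q/(n_q+m)$, where $n_q=qn+(1-q)N$ and $q\in[0,1]$. We have $|da^*/dq|\le\mu\le CG$, and $F$ is $1$-Lipschitz on $[0,1]$. So we may assume that $q\in[e',1-e']$ for some $e'=e'(K,e)>0$.

In this proof, $C$ may also depend on $e'$, and $C_R$ may depend on $R$ as well. We choose $R$ large, then $\kappa$ small, and finally $\chi_0$ large. Note that $\chi\to\infty$ forces $m\to\infty$. The terms $o(1)$ refer to this limit with $R$ fixed. They are uniform over regular markets, $q$, $\kappa$, candidates and $|x|\le R$.

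\emph{Step 1: the scheme.} Let $\sigma=e^{-R^2}$. Divide $[-R,R]$ into $H=\lceil2R/\sigma\rceil$ equal cells with midpoints $y_h$. Put $\iota_h=c(y_h-\bar y)$, where $\bar y=\E y_{h_i}$. Let $Y_i$ be the midpoint nearest to $\zeta_i$. After report $h$, storage $i$ is told $Y_i$ with probability $q_h(Y_i)$, and is told nothing otherwise. Here
\[
q_1=q,\qquad q_{h+1}=q_h+\kappa\phi_h,\qquad \phi_h(Y)=\tanh Y+2v_h,\qquad 0<3H\kappa\le\sigma .
\]
Thus $|q_h-q|\le\sigma$.

\emph{Step 2: the trading equilibrium.} Put $\epsilon=Re^{-R^2/(2p)}$. The centered errors $X_j=y_{h_j}-\bar y-x_j$ satisfy $\|X_j\|_p\le C\epsilon$. They are independent given $\eta^{[1]}$, whose correlation with $x_j$ is $\sqrt r$.

Nelson's (1973) inequality states that conditional expectation between jointly Gaussian variables of correlation at most $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$. On centered functions, its $L^2$ norm equals the correlation. Composing the two facts gives $\|\E[X_j\mid\eta^{[1]}]\|_p\le C\sqrt r\,\epsilon$ for $r\le1/(p-1)$, and the bound is immediate for larger $r$. The Marcinkiewicz--Zygmund inequality, applied conditionally on $\eta^{[1]}$, now gives
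\[
\Big\|c\sum_{j\ne i}X_j\Big\|_p\le Cc(\sqrt n+n\sqrt r)\,\epsilon\le C\epsilon .
\]
Since $\Var Z_{-i}\le1$, the noise and the rounding add at most $C\epsilon$. Hence
\begin{equation}\label{Yacc}
\|Y_i-Z_{-i}\|_p\le C\epsilon .
\end{equation}

An informed storage therefore estimates $Z$ within $C\epsilon$ in $L^p$. An uninformed storage has the estimate $cNx_i+O(\sigma)$, because $|q_h-q|\le\sigma$. Couple the events of being informed with Bernoulli$(q)$ variables $B_i$ that are independent of each other, the forecasts, the reports and $\xi$. Each disagreement then has conditional probability at most $\sigma$. Thus
\[
\|\E_iZ-cNx_i-B_i\omega z_i\|_p\le C\epsilon .
\]
Moreover,
\begin{equation}\label{agg}
\frac1m\sum_i(cNx_i+B_i\omega z_i)=\frac{n_q}mZ+\frac{\omega}m\sum_i(B_i-q)z_i .
\end{equation}
The last term has $L^p$ norm at most $C\sqrt n/m=o(1)$. Apply Lemma~\ref{l-mom} with $P^*=\bar p+(1-a^*)Z$. It gives $\|P-P^*\|_p\le C\epsilon+o(1)$. Since $a^*c=o(1)$ and $\|d_i\|_p=o(1)$, it follows that
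\begin{align}
\|md_i-\bar p-(1-a^*)(cNx_i+B_i\omega z_i)\|_p&\le C\epsilon+o(1),\label{dacc}\\
\|D_{-i}-\mu\bar p-a^*Z_{-i}\|_p&\le C\epsilon+o(1).\label{Dacc}
\end{align}

\emph{Step 3: one report has little influence.} By (F1), $\|D_{-i}\|_{L^2(\PP_{x,h})}\le C_R\mu$. The likelihood ratio in (F2) is within $C_Rc$ of $1$ in $L^4$. Hence
\begin{equation}\label{direct}
c\,|\E_{x,h}W-\E_{x,h'}W|\le C_R\mu c^2\le C_R/m=k\cdot o(1).
\end{equation}
With $\zeta$ held fixed, changing $h$ to $h'$ changes $Y_i$ with probability at most $C_Rc$. So for any function $f(x_{-i})$ with $|f|\le1+|z|$, and any midpoint $y$,
\begin{equation}\label{infl}
\big|\E_{x,h}[fD_{-i};Y_i=y]-\E_{x,h'}[fD_{-i};Y_i=y]\big|\le C_R\mu c^{1/4}\le C_Rm^{-1/8}.
\end{equation}

Let $l_x(x_{-i})$ be the density of the law of $x_{-i}$ given $x_i=x$, relative to its marginal law. Define the reference law
\[
\tilde\PP_x=\sum_{h'}\PP(h_i=h'\mid x_{-i})\,\PP_{x,h'} .
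\]
On variables that involve $x_i$ only through $h_i$, this is the ex ante law multiplied by $l_x$.

Under $\tilde\PP_x$, let $w=\tilde\E_x[W\mid Y_i]$. For a release probability $Q=Q(Y_i)$, put
\begin{align*}
w_Q&=\tilde\E_x[(1-Q)w]\big/\tilde\E_x[1-Q],\\
\Phi(Q)&=\tilde\E_x[Qw^2+(1-Q)w_Q^2],\\
\Psi(Q)&=\tilde\E_x\big[z\{Q(2wW-w^2)+(1-Q)(2w_QW-w_Q^2)\}\big].
\end{align*}
At $Q=q_h$, these are the formulas for $V_h(x)$ and $J_h(x)$, with $\tilde\PP_x$ in place of $\PP_{x,h}$. They involve $W$ only through the means of $W$ and $zW$ on the events $\{Y_i=y\}$. These events have probability at least $1/C_R$, and the law of $(x_{-i},Y_i)$ does not depend on $h$. So (\ref{infl}) gives
\begin{equation}\label{ref}
V_h(x)=\Phi(q_h)+o(1),\qquad J_h(x)=\Psi(q_h)+o(1).
\end{equation}

\emph{Step 4: accuracy given a forecast.} Let $p'=(2+p)/2$. The squared correlation of $x_i$ and $Z_{-i}$ is $\varrho^2=k^2/(1+k^2)\le K/(K+1)$. H\"older's inequality and a Gaussian integral give
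\[
\|X\|_{L^{p'}(\tilde\PP_x)}\le\|X\|_p\,\|l_x\|_{p/(p-p')}^{1/p'}\le C\|X\|_p\exp\Big(\frac{\varrho^2x^2}{2(p-p'+p'\varrho^2)}\Big).
\]
The coefficient of $x^2$ increases with $\varrho^2$ and equals $1/(2p)$ at $\varrho^2=1$. So it is at most $1/(2p)-1/C$. Apply this bound to (\ref{Yacc}) and (\ref{Dacc}). Put $\bar w=\tilde\E_xW$ and $b=(1-a^*)\omega\ge1/C$. Then
\begin{equation}\label{cond}
Y_i-\omega(kx+z),\qquad W-\bar w-bz,\qquad W-w
\end{equation}
all have $L^{p'}(\tilde\PP_x)$ norm at most $Ce^{-R^2/C}+o(1)$. The bound on the third variable follows from the first two, which show that $W$ is close to a function of $Y_i$.

\emph{Step 5: incentives.} The derivatives of $\Phi$ and $\Psi$ at the constant $q$, in a direction $\phi=\phi(Y_i)$, are
\begin{align*}
\Phi'[\phi]&=\tilde\E_x[\phi\,(w-\bar w)^2],\\
\Psi'[\phi]&=\tilde\E_x\big[\phi\, z\{(W-\bar w)^2-(W-w)^2\}\big]-2\,\tilde\E_x[zW]\,\tilde\E_x[\phi\,(w-\bar w)].
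\end{align*}
Write $\hat\phi(z)=\phi_h(\omega(kx+z))$. By (\ref{cond}) and H\"older's inequality, $\Phi'[\phi_h]$ and $\Psi'[\phi_h]$ are within $Ce^{-R^2/C}+o(1)$ of
\[
b^2\,\E[\hat\phi\,z^2]\qquad\text{and}\qquad b^2\,\E[\hat\phi\,(z^3-2z)],
\]
respectively. If $v_h=\pm1$, the first quantity has the sign of $v_h$ and absolute value at least $b^2$. By Gaussian integration by parts, the second equals $b^2\E[z^2\hat\phi'(z)]$. Since $\tanh' u\ge e^{-2|u|}$, it is at least $e^{-2\sqrt KR}/C$.

Choose $R$ so large that both lower bounds exceed twice the error $Ce^{-R^2/C}$. Taylor's formula gives
\[
\Psi(q_{h+1})-\Psi(q_h)=\kappa\Psi'[\phi_h]+O(C_R\kappa^2),
\]
and likewise for $\Phi$. Now fix $\kappa$ small enough. For large $\chi$, (\ref{ref}) gives condition (b) of Lemma~\ref{l-fix}. By (F3), (\ref{direct}) and (\ref{ref}),
\[
V_{h+1}'(x)-V_h'(x)\ge k\big(\kappa/C_R-o(1)\big)>0,
\]
which is condition (a). Hence an equilibrium exists.

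\emph{Step 6: the outcome.} Sum (\ref{dacc}) over $i$ and use (\ref{agg}). Then $D-\mu\bar p$ is the sum of three terms: $a^*Z$; a term uncorrelated with $Z$, of variance at most $\mu/m$; and a term of $L^2$ norm at most $\mu(C\epsilon+o(1))$. So both $|a-a^*|$ and $\Var D-a^2$ are at most $G(C\epsilon+o(1))$. Since $R$ can be chosen as large as we wish, (\ref{profit}) completes the proof. $\square$

\medskip\noindent\textbf{Proof of Proposition \ref{p-local}.}
(i) Let $\langle f,f'\rangle=\E\sum_tg_tf^{[t]}f'^{[t]}$ and $m_i=1+2\varepsilon_i/\Gamma_{ii}$. Call a process \emph{balanced} if it sums to zero on every path. Storage $j$'s expected trading profit is
\[
\langle W_j,d_j\rangle-\tfrac12\Gamma_{jj}(m_j+1)\|d_j\|^2,\qquad W_j=\beta_j/g+\Gamma_{jj}w_j+\sum_{i\ne j}\Gamma_{ji}(w_i-d_i).
\]
A storage can change its trades while keeping its communication fixed. So in equilibrium, the residual
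\[
\mathcal E_j=W_j-\Gamma_{jj}(m_j+1)d_j
\]
is orthogonal to all balanced processes adapted to $j$'s information.

Let $X_j$ be the projection of $w_j$ onto the balanced processes adapted to $j$'s own signals. It is centered. Let $\bar d$ be the equilibrium without shocks, which exists because that game has a strictly concave quadratic potential. The silent equilibrium is $d_j^0=\bar d_j+X_j/(m_j+1)$. Indeed, up to a deterministic term orthogonal to all balanced processes, its residual is
\[
\mathcal E_i^0=\sum_j\Gamma_{ij}(w_j-X_j)+\sum_{j\ne i}\Gamma_{ij}\frac{m_j}{m_j+1}X_j .
\]

Let $d$ be any equilibrium outcome, and put $\Delta=d-d^0$. By independence, the expectation of $\Delta_i$ given $j$'s data is balanced and adapted to $j$'s signals. Hence $\langle\Delta_i,w_j-X_j\rangle=0$ for all $i$ and $j$. Also $\langle d_i^0,X_j\rangle=0$ for $i\ne j$, and $\langle\mathcal E_i,\Delta_i\rangle=0$. Evaluating $\sum_i\langle\mathcal E_i^0-\mathcal E_i,\Delta_i\rangle$ in two ways gives
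\begin{equation}\label{ident}
\sum_{i,j}\Gamma_{ij}\langle\Delta_i,\Delta_j\rangle+\sum_im_i\Gamma_{ii}\|\Delta_i\|^2=\sum_jm_j\mathcal G_j,\qquad
\mathcal G_j:=\frac{\sum_{i\ne j}\Gamma_{ij}\langle d_i,X_j\rangle}{m_j+1}.
\end{equation}

We show that $\mathcal G_j$ is the gain from a deviation. Storage $j$ draws an independent copy of its data and communicates as if the copy were true. Primes denote the resulting variables. They have the equilibrium law and are independent of $j$'s true data, so expected payments do not change.

The storage trades $d_j'+f$, where $f=(X_j-X_j')/(m_j+1)$. This trade is balanced and adapted. The gain is
\[
\Gamma_{jj}\langle w_j-w_j',d_j'+f\rangle+\langle\mathcal E_j',f\rangle-\tfrac12\Gamma_{jj}(m_j+1)\|f\|^2 .
\]
The middle term vanishes, by independence and the first-order condition. Using $\langle w_j,d_j\rangle=\langle X_j,d_j\rangle$, the rest equals
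\[
\Gamma_{jj}\Big(\frac{\|X_j\|^2}{m_j+1}-\langle X_j,d_j\rangle\Big).
\]
Since $\langle\mathcal E_j,X_j\rangle=0$, this is $\mathcal G_j$. In equilibrium $\mathcal G_j\le0$ for every $j$, and (\ref{ident}) forces $\Delta=0$.

(ii) For $t<L$, let $e_t$ be the unit vector proportional to $(0,\dots,0,L-t,-1,\dots,-1)$, with the entry $L-t$ in position $t$. These vectors form an orthonormal basis of the balanced paths. The change of basis is triangular, so a trade is adapted exactly when its $t$-th coordinate is known in period $t$. Payoffs split into $L-1$ one-shot games, one for each coordinate. In game $t$, the silent trade depends only on the published shocks and on the storage's current signal.

Suppose, by backward induction, that trades are almost surely silent in all games after $t$. In game $t$, regard $j$'s data as its innovations from period $t$ onward, together with its period-$t$ signal noise. These data are independent across storages and of the earlier history. The computation in (i) therefore applies to game $t$, with the published shocks absorbed into $\beta$.

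In the deviation, storage $j$ fabricates only its period-$t$ signal, and keeps using the fabricated value in later communication. The signal noise is nondegenerate, so the resulting joint law of shocks and signals is absolutely continuous with respect to the true one. Later trades thus remain silent almost surely, and later payoffs do not change. Hence $\mathcal G_j\le0$ in game $t$, and (\ref{ident}) completes the induction. $\square$

\end{document}
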